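# The Dispersion of Sparse Support Recovery at Almost Every Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**— A fixed fraction of the support of a linearly sparse signal of length $n$ can be recovered from $\rho n$ Gaussian projections in Gaussian noise. Published necessary and sufficient conditions, and the replica formula, concern only the leading constant $\rho$. This paper finds the next term. Fix any sub-Gaussian amplitude law known to the estimator and any signal-to-noise ratio (SNR). For every $\rho$ in an open set of full measure, attaining the optimal distortion of that rate with error probability $\varepsilon$ takes $\rho n+\sqrt{nV}\,Q^{-1}(\varepsilon)+o(\sqrt n)$ samples, where $V>0$ is explicit. The same expansion holds in the worst case over signals with a known histogram on a finite alphabet. Rates at which a phase transition occurs are excluded.

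## I. Introduction

Support recovery asks for the positions of the $k$ non-zero entries of $x\in\mathbb R^n$, given $m$ noisy linear samples. When $k$ and $m$ are proportional to $n$ and the SNR is bounded, Reeves and Gastpar [1] showed that errors are unavoidable. Their Theorems 2 and 3 give a necessary rate and a sufficient rate for missing at most a fraction $\alpha$ of the support. The two conditions are of order $n$ samples apart. Later work brought much better first-order tools, but these leave an unspecified $o(n)$ term and do not give the error probability at the threshold.

For Gaussian matrices, sub-Gaussian amplitudes of known law, and the *regular* rates defined in Section III-A, we prove the following.

- **One estimator is nearly unbeatable:** Rank the indices by posterior probability. Theorem 1 shows that any other estimator has vanishing probability of making $n^{0.46}$ fewer errors on the same data.
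- **Its number of errors is asymptotically Gaussian:** Theorem 2 gives the mean to within $o(\sqrt n)$ and the exact variance, including the terms caused by dependence between coordinates.
- **Necessary and sufficient conditions agree to second order:** Theorem 3 determines the required number of samples to within $o(\sqrt n)$. It covers the Gaussian class of [1] and fixed-histogram subclasses of its bounded class.

Section II sets up the problem and reviews the literature. Section III states the results, and Section IV proves them.

## II. Problem Formulation and Related Work

We observe $\Phi$ and
$$y=\Phi x+w,$$
where $\Phi\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/n)$ entries and $w\sim\mathcal N(0,I_m)$. Other noise levels are absorbed into the scale of $x$.

Let $X$ be a sub-Gaussian random variable with $P\{X\ne0\}=\Omega\in(0,1)$, and put $B=1\{X\neq0\}$. The SNR is $EX^2$. Let $T=T(X)$ be a *label* that determines $B$ and takes $J<\infty$ values, each with positive probability. The signal consists of $n$ i.i.d. copies of $X$, conditioned on each label $\tau$ occurring a prescribed number $nP\{T=\tau\}+O(1)$ of times. Its support $K$ therefore has a fixed size $k=\Omega n+O(1)$. The choice $T=B$ is the stochastic model of [1]: a uniform support with i.i.d. amplitudes.

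### A. Related Work

The bounds of [1] were sharpened in [2], [3]; see also [4], [5]. The paper [2] also evaluates the replica prediction of Guo and Verdú [6] for this problem. The replica formulas for mutual information and mean squared error were proved in [7]–[9]. All of these are first-order results.

Sáenz and Sur [10] find the limits of finite-dimensional posterior marginals for strongly log-concave priors. Lee, Deb and Mukherjee [11] prove central limit theorems for linear statistics at low SNR. Neither gives the law of the number of support errors.

The closest methods are the central limit theorems for spin-glass overlaps of Talagrand [12], Guerra and Toninelli [13], and, on the Nishimori line, Camilli, Contucci and Mingione [14]. Section IV-C follows Talagrand's cavity method. Lemma 1 is a quantitative version of adaptive interpolation [15], with a conditional central limit argument in the spirit of [7]. Section IV-E uses a decomposition into product measures, as in [16]. The term dispersion comes from channel coding [17], and Theorem 1 is a form of competitive optimality [18].

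### B. Partial Support Recovery

An estimator is a possibly randomized map from $(y,\Phi)$ to a set $\hat K$ of size $k$. As in [1], its distortion is $d(K,\hat K)=k-|K\cap\hat K|$. Define
$$P_e^*(n,m,\alpha)=\inf_{\hat K}\mathbb P\{d(K,\hat K)>\alpha k\},$$
and let $m^*(n,\alpha,\varepsilon)$ be the least $m$ with $P_e^*\le\varepsilon$.

### C. Posterior Ranking

Let $p_i$ be the posterior probability that $x_i\ne0$, computed as if the entries were i.i.d. copies of $X$. The estimator $\hat K^*$ keeps the $k$ indices with the largest $p_i$, breaking ties at random. We make no claim about its computational cost.

## III. Results

### A. Definitions

Consider the scalar channel $Y=sX+\sqrt s\,Z$ with $Z\sim\mathcal N(0,1)$. Let $f_Y$ be the density of $Y$, and put
$$\hat x=E[X|Y],\quad e=X-\hat x,\quad v=\operatorname{Var}(X|Y),\quad p=p(Y)=E[B|Y].$$
With $\mathsf I(s)=I(X;Y)$ and $M(s)=Ee^2$, one has $\mathsf I'=M/2$ and $M'=-Ev^2$ [19]. Define
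$$\Psi_\rho(s)=\mathsf I(s)+\rho\,\mathsf c(s/\rho),\qquad \mathsf c(r)=\tfrac12(r-1-\log r),\qquad R(s)=s(1+M(s)).$$
Since $2s\Psi_\rho'=R-\rho$, every minimizer satisfies $R(s)=\rho$. We call $\rho$ **regular** if the minimizer $s$ is unique and $R'(s)>0$.

The regular rates form an open set, because a unique nondegenerate minimum is stable. This set has full Lebesgue measure. Indeed, minimizers increase with $\rho$, so uniqueness fails at only countably many rates, and the critical values of $R$ are null by Sard's theorem.

The odds $p/(1-p)=E[Be^{Xy-sX^2/2}]/(1-\Omega)$ are strictly convex in $y$. Hence there is a unique $\theta$ with $P\{p>\theta\}=\Omega$, and $p'\ne0$ at the one or two solutions of $p(y)=\theta$. Set
$$D=P\{B=1,\ p\le\theta\},\qquad \ell=(\theta-B)1\{p>\theta\},$$
$$\kappa=\sum_{y:\,p(y)=\theta}f_Y(y)|p'(y)|,\qquad \beta=\frac{s\kappa}{2R'(s)},$$
$$\sigma^2=E\operatorname{Var}(\ell+\beta e^2\mid T)-\frac{2\rho\beta^2}{s^2},\qquad V=\frac{s^2\sigma^2}{\beta^2}.\tag{1}$$
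We write $Q$ for the standard Gaussian tail function.

### B. Sampling Rate vs. Fractional Distortion

In all three theorems the model is that of Section II, $\rho$ is regular, and $m=\rho n+z\sqrt n+o(\sqrt n)$ for a fixed $z\in\mathbb R$.

**Theorem 1 (Pathwise Converse).** For every sequence of estimators $\hat K$,
$$\mathbb P\{d(K,\hat K)\le d(K,\hat K^*)-n^{0.46}\}\to0 .$$

**Theorem 2 (Limit Law).**
$$\frac{d(K,\hat K^*)-nD}{\sqrt n}\ \Rightarrow\ \mathcal N(-\beta z/s,\ \sigma^2).$$

**Theorem 3 (Necessary and Sufficient Condition).** Let $\alpha=D/\Omega$. Then $V>2\rho/(1+2M(s))>0$ and
$$P_e^*(n,m,\alpha)\to Q(z/\sqrt V).$$
Consequently, for every $\varepsilon\in(0,1)$,
$$m^*(n,\alpha,\varepsilon)=\rho n+\sqrt{nV}\,Q^{-1}(\varepsilon)+o(\sqrt n).$$

*1) Bounded Signals:* Let $X$ have a finite alphabet. Take $T=X$, or take $T=|X|$ with $X$ symmetric. The signal is then uniform over all vectors with a given histogram of values, or of magnitudes. The law of $\Phi$ is invariant under permutations and sign changes of its columns, so symmetrizing an estimator makes its worst-case error equal to its average error. Theorem 3 thus holds for the minimax error over these non-stochastic classes. An example is the class of all $k$-sparse vectors with non-zero entries $\pm x_{\min}$. For the larger class $|x_i|\ge x_{\min}$ of [1], this gives only a necessary condition.

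*2) Gaussian Signals:* Take $T=B$ and $\mathcal N(0,\sigma_x^2)$ amplitudes. Put $b=\sigma_x^2/(1+s\sigma_x^2)$ and $s_1=s+s^2\sigma_x^2$. Then $\hat x=bYp$ and $\{p>\theta\}=\{|Y|>y_0\}$, where
$$2\Omega Q(y_0/\sqrt{s_1})+2(1-\Omega)Q(y_0/\sqrt s)=\Omega .$$
Theorem 3 applies with $\alpha=1-2Q(y_0/\sqrt{s_1})$ and $\kappa=2\theta(1-\theta)\,b\,y_0f_Y(y_0)$.

### C. Discussion of Results

If the coordinates passed through independent scalar channels, the variance would be $E\operatorname{Var}(\ell|T)$. The terms of (1) that contain $\beta$ reflect the interference that each coordinate's estimation error causes to the others. This feedback grows like $1/R'(s)$.

At a non-regular rate the minimizer of $\Psi_\rho$ can jump. Neither these rates nor the distortions skipped by such a jump are treated here.

## IV. Analysis

### A. Conventions

Let $\mathbb P_0$ be the model with i.i.d. entries. Then $\mathbb P$ is $\mathbb P_0$ conditioned on an event of probability $\asymp n^{-(J-1)/2}$. The symbol $E$ is reserved for the scalar channel.

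Write $A\prec\vartheta$, or $A=O_\prec(\vartheta)$, if $\|A\|_{L^q}\le n^{o(1)}\vartheta$ for every fixed $q$. An event is *overwhelming* if it fails with probability at most $\exp(-n^c)$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$. All such bounds pass from $\mathbb P_0$ to $\mathbb P$.

We condition $X$ on $|X|\le\log n$. This changes the law of $x$, the $p_i$, and the functions $\mathsf I,M,M',D$ negligibly. Until the end of Section IV-F, $\rho$ denotes $m/n$, and $s,\theta,\dots$ belong to this rate and the truncated law. They converge to the values of Section III.

Deleting at most four columns, with their contribution to $y$, gives a *cavity system*. It is an instance of the same model with parameters changed by $O(1/n)$, and our bounds hold for it uniformly.

Brackets $\langle\cdot\rangle$ average over independent samples $x^1,x^2,\dots$ (replicas) from the $\mathbb P_0$-posterior, and $\nu=\mathbb E\langle\cdot\rangle$. Put
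$$\xi^a=x-x^a,\qquad u^a=w+\Phi\xi^a,\qquad U_{ab}=u^a\cdot u^b/n,$$
$$\bar U_{ab}=s+(\rho-s)\delta_{ab},\qquad \mathring U=U-\bar U .$$

### B. Rough Concentration

The information density under $\mathbb P_0$ is
$$\imath=-\log\int e^{\|w\|^2/2-\|w+\Phi(x-x')\|^2/2}\,P_X^{\otimes n}(dx').$$

**Lemma 1.** For some $c>0$, the event $|\imath-n\min\Psi_\rho|\le n^{1-c}$ is overwhelming. This holds uniformly when $X$ is scaled by a factor in $[1/2,2]$.

*Proof.* Work under $\mathbb P_0$. Let $\imath(j,t)$ be the information density of the first $j$ samples together with $tx+W(t)$, where $W$ is a Brownian motion and $t\le\rho+2$. Put $I(j,t)=\mathbb E\imath(j,t)/n$. Let $e_t$ be the squared error per coordinate of the posterior mean, and $M(j,t)=\mathbb Ee_t$. Itô's formula gives
$$d\imath=\tfrac n2e_t\,dt+\langle\xi\rangle\cdot dW,\qquad \partial_tI=M/2,\qquad \partial_tM=-\mathbb E\|\mathrm{Cov}\|_F^2/n,$$
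where $\mathrm{Cov}$ is the posterior covariance.

*Concentration.* On the overwhelming convex set $\{\|\Phi\|\le C,\ \|w\|\le C\sqrt n\}$, the function $\imath$ is $C\sqrt n\log^2n$-Lipschitz in the underlying standard Gaussians. The derivative of $\mathbb E[\imath|x]$ in $x_i$ is $\mathbb E[\langle\Phi_i\cdot u+t\xi_i\rangle|x]$, where $\Phi_i$ is column $i$. Integration by parts bounds it by a power of $\log n$. Gaussian concentration and bounded differences give $\imath-nI\prec\sqrt n$, and show that $|\imath-nI|\le n^{2/3}$ is overwhelming.

Let $\Delta(j,t)=\mathbb E|e_t-M|+(\mathbb E\|\mathrm{Cov}\|_F^2)^{1/2}/n$. Posterior means have orthogonal increments, so $\mathbb E|e_{t'}-e_t|\le C|M(j,t)-M(j,t')|^{1/2}$. Integrating $d\imath$ over $[t,t+\eta]$ therefore gives
$$\mathbb E|e_t-M|\le n^{-1/2+o(1)}/\eta+C\big(M(j,t)-M(j,t+\eta)\big)^{1/2}.$$
With $\eta=n^{-1/3}$ we obtain $\int_0^{\rho+1}\Delta\,dt\le n^{-1/6+o(1)}$.

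*One more sample.* Given the data and a fresh row $\phi$, let $f_\phi$ be the density of $\phi\cdot\tilde x+Z$, where $\tilde x$ is a centered replica. Let $g$ be the $\mathcal N(0,1+M)$ density. The mean squared difference of their Fourier transforms at $\omega$ is
$$e^{-\omega^2}\,\mathbb E\big\langle e^{-\omega^2\|\tilde x^1-\tilde x^2\|^2/2n}-2e^{-\omega^2(M+\|\tilde x^1\|^2/n)/2}+e^{-\omega^2M}\big\rangle\le C\omega^2e^{-\omega^2}\Delta .$$
Hence $\mathbb E\|f_\phi-g\|_2^2\le C\Delta$.

Use $|a\log a-b\log b|\le C|a-b|^{1/2}$ on $[0,1]$, Hölder's inequality on $[-A,A]$, and second moments outside it. The entropies then differ in mean by at most $C(A^{3/4}\Delta^{1/4}+A^{-1/2})$. With the Gaussian maximum entropy bound, this gives
$$n[I(j+1,t)-I(j,t)]=\tfrac12\log(1+M(j,t))-\mathrm{err}(j,t),\qquad 0\le\mathrm{err}\le C\Delta^{1/10}.$$

*Interpolation.* Note that $\frac12\log(1+M)=\min_r\{\mathsf c(r)+rM/2\}$, attained at $r=1/(1+M)$. Take $t_m$ uniform on $[0,\eta_0]$, where $\eta_0=n^{-1/120}$, and put $t_j=t_{j+1}+r_j/n$.

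For the lower bound choose $r_j=1/(1+M(j,t_{j+1}))$. Concavity in $t$ gives
$$nI(j+1,t_{j+1})\ge nI(j,t_j)+\mathsf c(r_j)-\mathrm{err}(j,t_{j+1}).$$
Each map $t_{j+1}\mapsto t_j$ has slope at least one, so every $t_j$ has density at most $1/\eta_0$. The mean error per step is thus at most $n^{-1/120+o(1)}$. Summing and using convexity of $\mathsf c$ gives $I(m,0)\ge\min\Psi_\rho-n^{-1/120+o(1)}$.

For the upper bound take $r_j=r$ constant. Then
$$nI(j+1,t_{j+1})\le nI(j,t_j)+\mathsf c(r)+\tfrac12[M(j,t_{j+1})-M(j,t_j)].$$
The bracket has mean $O(1/(n\eta_0))$. Sum over $j$ and optimize $r$. ∎

**Lemma 2.** For some $c>0$, the events $|\mathring U_{ab}|\le n^{-c}$ are overwhelming.

*Proof.* Let $\imath_\eta$ be the information density with $X$ scaled by $1+\eta$. Then
$$\big\langle e^{-\eta\,u\cdot\Phi\xi-\eta^2\|\Phi\xi\|^2/2}\big\rangle=e^{\imath_0-\imath_\eta}.$$
By regularity, the scaling changes $\min\Psi_\rho$ by $\eta sM+O(\eta^2)$, and $sM=\rho-s$. Take $\eta=\pm n^{-c/2}$, with $c$ from Lemma 1. On an overwhelming event,
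$$\big\langle e^{-\eta[u\cdot\Phi\xi-n(\rho-s)]}\big\rangle\le\exp(Cn^{1-c}\log^2n).$$
By Markov's inequality, $|u\cdot\Phi\xi/n-(\rho-s)|\le n^{-c/4}$ is overwhelming. Finally, $u\cdot\Phi\xi=\|u\|^2-u\cdot w$, the sequence $w,u^1,u^2,\dots$ is exchangeable under $\mathbb P_0$, and $\|w\|^2\sim\chi^2_m$. ∎

### C. Cavity Equations

In Sections IV-C and IV-D we work under $\mathbb P$ and, by symmetry, fix the labels $T_i$.

In the scalar channel, let $X^a$ be replicas and $\xi^a=X-X^a$. Their posterior mean is $e$ and their variance is $v$. Call their third and fourth cumulants $v_3,v_4$.

A *site function* $f(X,X^1,\dots,X^L)$ is a function bounded by a power of $\log n$. Write
$$\mathring f=f-E[f|T],\qquad [f]=\frac1n\sum_i\mathring f(x_i,x_i^1,\dots,x_i^L).$$

For an eventually constant sequence, define $\sum'_cz_c=\sum_c(z_c-z_\infty)$. We consider arrays $(\mathsf X_{ab})$ that are invariant under permutations of the indices above some $L$, and multiply them using $\sum'$. The all-ones array then satisfies $\mathbf 1^2=0$. With $\mu=s^2/\rho$, define
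$$\mathcal R\mathsf X=\mu(I-\mathbf 1)\mathsf X(I-\mathbf 1),\qquad \Lambda(f,\mathsf Y)=\tfrac12\sum\nolimits'_a\sum\nolimits'_bE[\mathring f\xi^a\xi^b]\,\mathsf Y_{ab}.$$

**Lemma 3.** Let $F$ be a product of $j$ factors, each of the form $[f_l]$ or $\mathring U_{ab}$. Put $\mathsf X_{ab}=\nu(F[\xi^a\xi^b])$ and $\mathsf Y_{ab}=\nu(F\mathring U_{ab})$. For every site function $f$,
$$\mathsf Y=\mathcal R\mathsf X+O(\mathcal E),\qquad \nu(F[f])=\Lambda(f,\mathsf Y)+S(f)+O(\mathcal E)\tag{2}$$
in each of the following cases.

(a) Let $j\ge1$. Let $N$ be the maximum of $n^{-1/2}$ and the $L^{j+1}(\nu)$ norms of the factors, the $[\xi^a\xi^b]$ and the $\mathring U_{ab}$. Take $S=0$ and $\mathcal E=n^{-c}N^{j+1}+n^{-1+o(1)}N^{j-1}$.

(b) Suppose all those variables are $\prec n^{-1/2}$, and $F=\prod_l[f_l]$. Take $\mathcal E=n^{-j/2-1+o(1)}$ and
$$S(f)=\frac1n\sum_lE[\mathring f\mathring f_l]\;\nu\Big(\prod_{l'\ne l}[f_{l'}]\Big).$$

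*Proof. Rows.* Each coordinate of $w+\Phi\xi$ is a Gaussian process in $\xi$ with covariance $\Gamma_{ab}=1+\xi^a\cdot\xi^b/n$. Integration by parts gives
$$\nu(FU_{ab})+\sum\nolimits'_c\nu(F\Gamma_{ac}U_{cb})=\rho\,\nu(F\Gamma_{ab})+(\text{derivative terms}).\tag{3}$$
In each derivative term, one factor $\mathring U$ of $F$ is replaced by $1/n$ times an entry of $\Gamma$ times an entry of $U$.

Write $\Gamma_{ab}=\bar\Gamma_{ab}+[\xi^a\xi^b]+O(1/n)$. Then $I+\bar\Gamma=(\rho/s)(I+\mathbf 1)$ and $\rho I-\bar U=s(I-\mathbf 1)$. The constant terms of (3) cancel. The quadratic terms are $O(\mathcal E)$, by Lemma 2 in case (a). What remains is $(I+\bar\Gamma)\mathsf Y=\mathsf X(\rho I-\bar U)+O(\mathcal E)$. Multiplying by $I-\mathbf 1$ gives the first equation.

*Columns.* Delete column $i$ and mark cavity quantities by $\circ$. Draw $x_i^a$ from the prior, and reweight each replica by $e^{H_t}$, where
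$$H_t=-\xi_i\Big(\sqrt t\,\Phi_i\cdot u^\circ+\sqrt{1-t}\,\big(\sqrt s\,Z+\sqrt{\rho-s}\,Z'\big)\Big)-\frac{\xi_i^2}2\big(t\|\Phi_i\|^2+(1-t)\rho\big).$$
The standard Gaussian $Z$ is shared by all replicas, while $Z'$ is integrated inside the bracket. Call the resulting average $\nu_t$. Then $\nu_1=\nu$. Under $\nu_0$, coordinate $i$ is an independent scalar channel conditioned on $T=T_i$.

Let $G$ depend only on the cavity system and on $x_i,x_i^1,\dots,x_i^L$. Integrate by parts, using also $\mathbb E[(\|\Phi_i\|^2-\rho)h]=n^{-1}\mathbb E[\Phi_i\cdot\nabla h]$. This yields
$$\frac{d}{dt}\nu_t(G)=\tfrac12\sum\nolimits'_a\sum\nolimits'_b\nu_t(G\,\xi_i^a\xi_i^b\,\mathring U^\circ_{ab})+\tfrac1n\nu_t(G\,\Pi),\tag{4}$$
where $\Pi$ is a polynomial with bounded coefficients in $\xi_i^a$, $\Phi_i\cdot u^{a\circ}$ and $\|\Phi_i\|^2$.

By Jensen's inequality and Gaussian and chi-squared exponential moments, the density of $\nu_t$ relative to the unweighted law has $L^2$ norm at most $\exp(C\log^4n)$. Overwhelming events therefore stay overwhelming. Under every $\nu_t$ we thus have $\Pi\prec1$, and $|\mathring U^\circ|\le n^{-c}$ is overwhelming.

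For $0\le G\prec1$, equation (4) now bounds $|\frac d{dt}\nu_t(G)|$ by $\nu_t(G)$ plus a negligible term. By Gronwall's inequality, all the $\nu_t(G)$ are comparable up to a constant factor and a negligible term.

Let $F^\circ$ be $F$ with coordinate $i$ removed, and let $\mathring f_i$ be $\mathring f$ at that coordinate. Each factor changes by $O_\prec(1/n)$, and $\nu_0(F^\circ\mathring f_i)=0$. Apply (4) twice to $F^\circ\mathring f_i$, and once to $F^\circ\mathring U^\circ_{ab}$. This gives
$$\nu(F^\circ\mathring f_i)=\tfrac12\sum\nolimits'_a\sum\nolimits'_bE[\mathring f\xi^a\xi^b|T_i]\,\mathsf Y_{ab}+O(\mathcal E),$$
since every remainder contains $F^\circ$ together with two factors $\mathring U^\circ$ or a factor $1/n$, or comes from restoring coordinate $i$ in a factor.

In case (a), $\nu((F-F^\circ)\mathring f_i)=O(\mathcal E)$ by Hölder's inequality. In case (b), expand $F-F^\circ$ to first order and use (4) to decouple coordinate $i$. Averaging over $i$ produces $S(f)$. ∎

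Define $(\mathcal T\mathsf X)_{ab}=\Lambda(\xi^a\xi^b,\mathcal R\mathsf X)$.

**Lemma 4.** For each $L$, the map $I-\mathcal T$ on symmetric arrays has an inverse that is bounded uniformly in $n$.

*Proof.* Write uniquely
$$\mathsf X_{ab}=g_0+g_a+g_b+(h_0+h_a)\delta_{ab}+\gamma_{ab},$$
where $\gamma_{aa}=0$ and $g_a,h_a,\gamma_{ab}$ vanish if an index exceeds $L$. Put $\gamma_a=\sum_b\gamma_{ab}$. Let $\bar g,\bar h,\bar\gamma$ be the sums of $g_a,h_a,\gamma_a$ over $a\ge1$. The map $\mathcal R/\mu$ fixes $\gamma_{ab},h_a,h_0$ and sends
$$g_a\mapsto g_a-h_a-\gamma_a,\qquad g_0\mapsto g_0-2h_0+\bar h-2\bar g+\bar\gamma .$$

Let $\partial$ and $\partial_*$ differentiate a scalar posterior average at $\eta=0$ when all replicas are tilted by $e^{\eta\xi}$ and $e^{\eta\xi^2}$, respectively. Thus $\partial=-\partial_y$. For $\mathsf Y$ with coordinates $g,h,\gamma$,
$$2\Lambda(f,\mathsf Y)=g_0E\partial^2f+h_0E\partial_*f+2\sum_ag_aE\partial(\mathring f\xi^a)+\sum_ah_aE[\mathring f(\xi^a)^2]+\sum_{a,b}\gamma_{ab}E[\mathring f\xi^a\xi^b].$$

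Put $\tilde\xi^a=\xi^a-e$. The coordinates $\gamma_{ab},g_a,h_a,g_0,h_0$ of $\mathcal T\mathsf X$ are obtained by taking $f$ equal to
$$\tilde\xi^a\tilde\xi^b,\qquad e\tilde\xi^a,\qquad(\tilde\xi^a)^2-v,\qquad e^2,\qquad v,$$
with $e$ and $v$ expressed through fresh replicas. Set $\lambda=\mu Ev^2$ and $\lambda_2=\lambda-\mu Ev_4/2$. Using $E[e|Y]=0$ and $E[e^2|Y]=v$, we find that $\mathcal T$ acts by
$$\gamma_{ab}\mapsto\lambda\gamma_{ab},\qquad g_a\mapsto\lambda g_a,\qquad h_a\mapsto\lambda_2h_a+\mu Ev_4\,(g_a-\gamma_a).\tag{5}$$
If $f$ involves only replicas above $L$, then
$$\begin{aligned}\tfrac2\mu\Lambda(f,\mathcal R\mathsf X)={}&(g_0-2h_0+\bar h-2\bar g+\bar\gamma)E\partial^2f+h_0E\partial_*f\\&+2(\bar g-\bar h-\bar\gamma)E[e\,\partial f+\mathring fv]+\bar hE[\mathring f(e^2+v)]+\bar\gamma E[\mathring fe^2].\end{aligned}\tag{6}$$

For $f=e^2$ we have $E\partial^2f=E[e\,\partial f]=\frac12E\partial_*f=2Ev^2$. So the new $g_0$ has coefficient $\lambda$ on $g_0$ and $0$ on $h_0$. For $f=v$ we have $E\partial^2f=Ev_4$ and $E\partial_*f=E[v_4+2v^2]$. So the new $h_0$ has coefficient $\lambda_2$ on $h_0$. Thus $\mathcal T$ is triangular, with diagonal entries $\lambda$ and $\lambda_2$.

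Regularity gives $1-\lambda=sR'(s)/\rho>0$. Since $f_Y'/f_Y=\hat x-y/s$, integrating $v_4=v''$ by parts twice gives
$$Ev_4=Ev^2-M/s+E[v(\hat x-Y/s)^2]\ge Ev^2-M/s .$$
Hence $\lambda_2\le(\lambda+1-s/\rho)/2<1$. ∎

**Lemma 5.** We have $[f]\prec n^{-1/2}$ for every site function, and $\mathring U_{ab}\prec n^{-1/2}$. Moreover, $\nu(\mathring U_{ab}^2)=O(1/n)$ and $\mathbb E\operatorname{tr}\mathrm{Cov}^4\le n^{3/2+o(1)}$.

*Proof.* Let $A$ be one of $[f]$, $[\xi^a\xi^b]$, $\mathring U_{ab}$, and take $F=A^j$ with $j$ odd. Lemmas 3(a) and 4 give $\mathsf X,\mathsf Y=O(\mathcal E)$, and then $\nu(A^{j+1})\le n^{o(1)}\mathcal E$. Choosing the $A$ of largest norm gives $N\le n^{-1/2+o(1)}$.

Lemma 3(b) is now available. With $F=[\xi^a\xi^b]$ it gives $\nu([\xi^a\xi^b]^2)=O(1/n)$. For $F=\mathring U_{ab}$, the derivative terms in (3) are $O(1/n)$. Hence $\max\|\mathring U_{ab}\|_2^2\le Cn^{-1/2}\max\|\mathring U_{ab}\|_2+C/n$, which proves the $O(1/n)$ bound.

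Finally, put $f_{ab}=(\xi^a-\xi^{a+4})(\xi^b-\xi^{b+4})$ and $F=[f_{23}][f_{34}][f_{41}]$. Then $S(f_{12})=0$ by antisymmetry. Equations (2) and (5) give $(1-\lambda)\nu(F[f_{12}])=O(n^{-5/2+o(1)})$. The claim follows from $n^4\nu(F[f_{12}])=16\,\mathbb E\operatorname{tr}\mathrm{Cov}^4$. ∎

### D. Posterior Marginals

Delete a set $\mathcal S$ of at most four columns. Let $\hat u$ and $\Sigma$ be the mean and covariance of $u$ under the cavity posterior. For $i\in\mathcal S$, let $\Phi_i'$ be $\Phi_i$ with its component along $\hat u$ independently resampled. Put
$$Y_i=sx_i+\Phi_i\cdot\hat u,\qquad A_{ij}=\Phi_i'^{\,\top}(I-\Sigma)\Phi_j'-s\delta_{ij}.$$
Given the cavity system, the pairs $(x_i,Y_i)$ are independent of each other and of $A$. Their noise variance is $s+\langle\mathring U_{12}\rangle$.

By Lemma 5, $\|I-\Sigma\|_F^2\prec n$ and $\operatorname{tr}(I-\Sigma)/n-s\prec n^{-1/2}$. Hence $A_{ij}\prec n^{-1/2}$. The same lemma gives $\mathbb EA_{ij}^2=O(1/n)$ for $i\ne j$.

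**Lemma 6.** Outside an event of negligible probability, the posterior of $(\xi_i)_{i\in\mathcal S}$ is the product of the scalar posteriors with outputs $Y_i$, reweighted by
$$1-\tfrac12\sum_{i,j}A_{ij}\xi_i\xi_j+O_\prec(n^{-3/4}),$$
uniformly in $\xi$.

*Proof.* Put $\varphi=\sum_i\xi_i\Phi_i$, $\tau=\sum_i\xi_i^2$ and $\tilde u=u-\hat u$. Relative to the prior, the posterior weight is $e^{-\varphi\cdot\hat u-\|\varphi\|^2/2}\langle e^{-\varphi\cdot\tilde u}\rangle$.

Expand $e^{-\varphi\cdot\tilde u-\tau\|\tilde u\|^2/2n}=\sum_l\mathcal H_l(\tilde u)$ in Wiener chaoses of the deleted columns. Then
$$\mathbb E_\varphi[\mathcal H_l(\tilde u^1)\mathcal H_l(\tilde u^2)]=(\tau\,\tilde u^1\cdot\tilde u^2/n)^l/l!,$$
and $\tilde u^1\cdot\tilde u^2/n\prec n^{-1/2}$. Let $\omega=\exp(\tau(\|\tilde u\|^2-\operatorname{tr}\Sigma)/2n)$. Lemmas 2 and 5 give $\omega-1\prec n^{-1/2}$ and $\langle\omega\rangle-1\prec1/n$.

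Since $\langle\mathcal H_1\rangle=0$, each of the terms
$$\langle\omega\mathcal H_1\rangle,\qquad\langle(\omega-1)\mathcal H_2\rangle,\qquad\sum_{l\ge3}\langle\omega\mathcal H_l\rangle$$
has conditional second moment $\prec n^{-3/2}$. By hypercontractivity, passing to the squared $L^q$ norm only multiplies chaos $l$ by $(q-1)^l$. Therefore
$$\langle e^{-\varphi\cdot\tilde u}\rangle=e^{\tau\operatorname{tr}\Sigma/2n}\Big(1+\tfrac12\big(\varphi^\top\Sigma\varphi-\tau\operatorname{tr}\Sigma/n\big)+O_\prec(n^{-3/4})\Big).$$
The same estimates hold for complex $|\xi_i|\le4\log n$, so Cauchy's formula makes the remainder uniform.

Since $\|\varphi\|^2-\tau\operatorname{tr}\Sigma/n-s\tau\prec n^{-1/2}$, this proves the lemma with $\Phi_i$ in place of $\Phi_i'$. Finally,
$$\|\Sigma\hat u\|^2=\langle(\tilde u^1\cdot\hat u)(\tilde u^2\cdot\hat u)(\tilde u^1\cdot\tilde u^2)\rangle\prec n^{3/2},$$
so the resampling changes $A_{ij}$ by $O_\prec(n^{-3/4})$. ∎

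Let $B_i=1\{x_i\ne0\}$, let $C_{ij}$ be the $\mathbb P_0$-posterior covariance of $B_i$ and $B_j$, and put $e_j=x_j-\hat x(Y_j)$. Up to $O_\prec(n^{-3/4})$, Lemma 6 gives
$$p_i=p(Y_i)-\tfrac12A_{ii}\,\partial_*p+\sum_{j\in\mathcal S\setminus\{i\}}A_{ij}e_j\,p'(Y_i),\qquad C_{ij}=-A_{ij}\,p'(Y_i)p'(Y_j)\quad(i\ne j).\tag{7}$$

From now on $\delta=n^{-1/3}$. We repeatedly use that $p(Y_i)$ has a bounded density near $\theta$.

**Lemma 7.** Let $f=g(B)\chi(p)$, where $|g|,|\chi|\le1$ and $|\chi^{(l)}(p)|\le C_0(1+\delta^{-l}1\{|p-\theta|\le3\delta\})$ for $l=1,2$. Put $f_i=g(B_i)\chi(p_i)$. Then, with $C$ independent of $C_0$,
$$\frac1n\mathbb E\Big(\sum_if_i-nEf\Big)^2\le C\,E\Big[f^2+E[\partial_*f|T]^2+E[e\,\partial f|T]^2\Big]+o(1).$$

*Proof.* Let $\mathbb E_i$ integrate out $\Phi_i$, its resampled component, and $x_i$ given $T_i$. Apply Taylor's formula to (7) with $\mathcal S=\{i\}$, and expand in the noise variance. This gives
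$$\mathbb E_if_i=E[f|T_i]+\tfrac12\langle\mathring U_{12}\rangle E[\partial^2f|T_i]+\tfrac12\langle\mathring U_{11}-\mathring U_{12}\rangle E[\partial_*f|T_i]+O_\prec(n^{-2/3}),$$
with brackets taken in the cavity system. Also $E[\partial^2f|T]=E[f(Z^2-1)|T]/s$. By Lemma 5, $\sum_i\mathbb E_if_i-nEf$ obeys the claimed bound.

Put $N_i=f_i-\mathbb E_if_i$. Then $\mathbb EN_i^2\le E[f^2|T_i]+o(1)$. For $i\ne j$, let $\Delta_i$ be $f_i$ minus its value with column $j$ deleted, and define $\Delta_j$ symmetrically. The value subtracted from $f_i$ does not involve coordinate $j$, and vice versa. Hence
$$\mathbb E[N_iN_j]=\mathbb E[(\Delta_i-\mathbb E_i\Delta_i)(\Delta_j-\mathbb E_j\Delta_j)].$$

Deleting column $j$ amounts to setting $\xi_j=0$ in Lemma 6 with $\mathcal S=\{i,j\}$. So, with $\pi_i=1+\delta^{-1}1\{|p(Y_i)-\theta|\le4\delta\}$,
$$\Delta_i=-A_{ij}\,e_j\,\partial f(x_i,Y_i)+\pi_i\,O_\prec(n^{-2/3}).$$
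The weights $\pi_i,\pi_j$ are conditionally independent with bounded means. Also $A_{ij}$ has mean zero under $\mathbb E_i$ given $(x_i,Y_i)$, so $\mathbb E_i\Delta_i\prec n^{-2/3}$. Consequently
$$\mathbb E[N_iN_j]=\mathbb E[A_{ij}^2]\;E[e\,\partial f|T_i]\;E[e\,\partial f|T_j]+O(n^{-7/6+o(1)}).$$
Sum over $i\ne j$ and use $\mathbb EA_{ij}^2=O(1/n)$. ∎

### E. Proof of Theorem 1

*Step 1: a weighted covariance bound.* Put $\omega_i=\delta+|p_i-\theta|$. Let $\Xi$ be the operator norm of $(C_{ij}/\sqrt{\omega_i\omega_j})$, and let $H$ be the off-diagonal part of this matrix. We expand $\operatorname{tr}H^4$ using (7).

Replacing $\omega_i$ by $\delta+|p(Y_i)-\theta|$ costs a relative error $O_\prec(n^{-1/6})$. The new weights are conditionally independent, and their reciprocals have mean $O(\log n)$. Terms with a repeated index therefore contribute at most $n^{4/3+o(1)}$ in total.

For four distinct indices, the conditional mean of the cyclic product of the $A_{ij}$ is $n^{-4}\operatorname{tr}(I-\Sigma)^4$. In the cavity system $\Sigma=\Phi\,\mathrm{Cov}\,\Phi^\top$, so by Lemma 5 this has mean at most $n^{-5/2+o(1)}$. The approximation errors contribute at most $n^{-13/6+o(1)}$ per term. Thus $\mathbb E\operatorname{tr}H^4\le n^{11/6+o(1)}$. Since $11/24<0.459$,
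$$\Xi\le\delta^{-1}+\|H\|=O_{\mathbb P}(n^{0.459}).\tag{8}$$

*Step 2: knowing the label counts does not help.* The labels are now randomly arranged again. Let $\zeta\in\mathbb R^n$ depend on the data and on independent randomness, and put $N=\sum_i\zeta_i^2\omega_i$. We claim that
$$\sum_i\zeta_i(B_i-p_i)=O_{\mathbb P}(\sqrt{\Xi N}).\tag{9}$$
Split the indices into two halves. Let $\mathcal A$ be the event that the sum over one given half exceeds $t\sqrt{\Xi N}$ in absolute value. Chebyshev's inequality under the posterior gives $\mathbb P_0(\mathcal A)\le t^{-2}$.

On the overwhelming event $\|\Phi\|\le c_0$, generate the samples as
$$x'=x+w'/c_0,\qquad y=\Phi x'+(I-\Phi\Phi^\top/c_0^2)^{1/2}w'',$$
with $w',w''$ standard Gaussian. Condition on $x'$, the data, $\zeta$, and the entries of $x$ in the given half. This determines $\mathcal A$, and under $\mathbb P_0$ the other entries remain independent.

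With overwhelming probability, at least $cn$ of them have $|x_i'|\le1$, and so give probability at least $c'$ to every label. Each such label can be generated by a uniform draw with probability $Jc'$. The multinomial bound then shows that the prescribed counts have conditional probability $O(n^{-(J-1)/2})$. This is the order of their unconditional probability. Hence $\mathbb P(\mathcal A)\le Ct^{-2}+o(1)$, proving (9).

*Step 3: comparison.* Let $\psi$ increase smoothly from $0$ to $1$ on $[\theta-\delta,\theta+\delta]$, with $|\psi^{(l)}|\le C\delta^{-l}$. Put
$$d^*=(1-\theta)k+\sum_i(\theta-B_i)\psi(p_i).$$
For any estimator, take $\zeta_i=1\{i\in\hat K\}-\psi(p_i)$. Since $|\hat K|=k$,
$$d(K,\hat K)-d^*=\sum_i\zeta_i(\theta-p_i)-\sum_i\zeta_i(B_i-p_i).$$
If $|p_i-\theta|>\delta$, then $\zeta_i(\theta-p_i)=\zeta_i^2|p_i-\theta|\ge\zeta_i^2\omega_i/2$. By (7), only $O_{\mathbb P}(n\delta)$ indices have $|p_i-\theta|\le4\delta$. Therefore (8) and (9) give
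$$d(K,\hat K)-d^*\ge N/2-O_{\mathbb P}(n\delta^2)-O_{\mathbb P}(\sqrt{\Xi N})\ge-O_{\mathbb P}(n^{0.459}).$$

For $\hat K^*$, apply Lemma 7 to $\psi(p\pm2\delta)$. The two sums lie within $O_{\mathbb P}(\sqrt n)$ of numbers that are at least $cn\delta$ above and below $k$, respectively. With probability tending to one, the $k$th largest $p_i$ is thus within $3\delta$ of $\theta$. Then $\zeta$ is supported on $\{|p_i-\theta|\le4\delta\}$, even allowing for the effect of truncation on the ranking. So $N=O_{\mathbb P}(n\delta^2)$, and
$$d(K,\hat K^*)=d^*+O_{\mathbb P}(n^{0.459}).\tag{10}$$
The last two displays prove the theorem. ∎

### F. Proof of Theorem 2

*Step 1: polynomial statistics.* Let $\psi_L(p)=P\{\mathrm{Bin}(L,p)>\theta L\}$, using the limiting value of $\theta$. Then $(\theta-B)\psi_L(p)$ is the posterior average of a site function $f$ of $L$ replicas. Put $S_n=\sqrt n\langle[f]\rangle$.

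Use copies $f_1,\dots,f_j,f$ on disjoint sets of replicas, and let $F=\prod_l[f_l]$. Then $\mathbb ES_n^{j+1}=n^{(j+1)/2}\nu(F[f])$, to which Lemma 3(b) applies.

By (5) and (6), only the five coordinates $\bar\gamma,\bar g,\bar h,g_0,h_0$ of $\mathsf X$ matter, and they satisfy a closed triangular system. Up to a common scalar factor, each $f_l$ contributes the same source terms to these five equations:
$$E[\partial^2f-\partial_*f+2e\,\partial f],\quad E[e\,\partial f],\quad E[\partial_*f-2e\,\partial f],\quad E[\mathring fe^2],\quad E[\mathring fv].\tag{11}$$
Let $\mathsf X^*$ solve the system with source (11), and let $\sigma_L^2$ be the limit in $n$ of $E\langle\mathring f\rangle^2+\Lambda(f,\mathcal R\mathsf X^*)$. Then $\mathbb ES_n\to0$ and
$$\mathbb ES_n^{j+1}=j\,\sigma_L^2\,\mathbb ES_n^{j-1}+o(1).$$
By the method of moments, $S_n\Rightarrow\mathcal N(0,\sigma_L^2)$.

*Step 2: the limit $L\to\infty$.* The function $\psi_L'$ is a beta density. It concentrates at $\theta$ and tends to zero uniformly away from $\theta$. Since $E[eB|Y]=p'$,
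$$E[e\,\partial f]=E[\psi_L'(p)\,p'^2]\to\kappa .$$
Gaussian integration by parts and the identity $\xi^2=\tilde\xi^2+2e\tilde\xi+e^2$ give
$$E\partial^2f-E[e\,\partial f]=E[(\theta-p)\psi_L'(p)\,p'\,(Y/s-\hat x)],$$
$$E\partial_*f-2E[e\,\partial f]=E[(\theta-p)\psi_L'(p)\operatorname{Cov}(B,e^2|Y)].$$
Both right sides tend to zero because of the factor $\theta-p$. The first three sources in (11) thus tend to $\kappa,\kappa,0$. In the limit, (5) gives
$$\bar\gamma=\bar g=\frac{\kappa}{1-\lambda}=\frac{2\beta}\mu,\qquad\bar h=0 .$$

Write $C_{\ell\ell},C_{\ell e},C_{ee}$ for the mean conditional covariances of $\ell$ and $e^2$ given $T$. Equation (6) for $e^2$ gives
$$g_0=C_{\ell e}+\lambda(g_0-\bar\gamma)+\beta C_{ee}.$$
Equation (6) for $f$ then gives
$$\lim_{L\to\infty}\sigma_L^2=C_{\ell\ell}+\tfrac{\mu\kappa}2(g_0-\bar\gamma)+\beta C_{\ell e}=C_{\ell\ell}+2\beta C_{\ell e}+\beta^2C_{ee}-\frac{2\beta^2}\mu=\sigma^2 .$$

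*Step 3: the sharp threshold.* Apply Lemma 7 with $g=\theta-B$ and $\chi=\psi-\psi_L$. Both $\psi'$ and $\psi_L'$ converge to a unit mass at $\theta$. The right side of the lemma therefore vanishes as $n\to\infty$ and then $L\to\infty$.

Moreover, $E[(\theta-B)\psi(p)]=E\ell+O(\delta^2)$ and $D=(1-\theta)\Omega+E\ell$. Hence $(d^*-nD)/\sqrt n\Rightarrow\mathcal N(0,\sigma^2)$, with $D$ evaluated at the rate $m/n$.

It remains to recenter. The expression $D=(1-\theta)\Omega-E(p-\theta)_+$ is stationary in $\theta$. As $s$ grows, $p$ is a martingale with quadratic variation $p'^2\,ds$, so Tanaka's formula gives $dD/ds=-\kappa/2$. Since $ds/d\rho=1/R'(s)$, we get $dD/d\rho=-\beta/s$. Together with (10), this proves the theorem. ∎

### G. Proof of Theorem 3

To bound $V$, let $G=-eZ/\sqrt s-v$. Gaussian integration by parts gives $E[G|X]=0$ and $E[hG]=E[e\,\partial h]$ for functions $h(X,Y)$. Since $R'(s)=1+M-sEv^2>0$,
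$$EG^2=\frac Ms+Ev^2<\frac{1+2M}s,\qquad E[(\ell+\beta e^2)G]=\kappa+2\beta Ev^2=\frac{2\beta(1+M)}s .$$
By the Cauchy–Schwarz inequality,
$$E\operatorname{Var}(\ell+\beta e^2|T)\ge E\operatorname{Var}(\ell+\beta e^2|X)>\frac{4\beta^2(1+M)^2}{s(1+2M)} .$$
Substituting into (1), with $\rho=s(1+M)$, gives $V>2\rho/(1+2M)$.

Since $\alpha k=nD+O(1)$, Theorem 2 shows that the error probability of $\hat K^*$ tends to $Q(\beta z/(s\sigma))=Q(z/\sqrt V)$. By Theorem 1, no sequence of estimators has a smaller limit inferior. The expansion of $m^*$ follows because $P_e^*$ is non-increasing in $m$. ∎
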